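\documentclass[11pt,reqno]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}

\title[A Short Proof for Renewable GNR]{A Short Proof of the Convergence Rate of Renewable Spline Estimation with Likelihood Pullback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yi, Wang and Zhao proved that their renewable penalized-likelihood estimator, built on growing cubic-spline spaces, recovers a target in $H^2[0,1]$ at rate $O_p(N^{-2/5})$ in energy norm. We give a shorter, self-contained proof. A deterministic bound removes the historical projections, so probability is applied only to sums of independent terms that do not involve the algorithm. One induction then treats the startup fit and all later fits together. No operator-valued martingale, offline convergence theorem or Gronwall inequality is needed. The proof allows subbatches of any size and data-dependent knots that need not be predictable. It also improves the bound on the distance to the matched offline estimator from $O_p(N^{-1/2}\log^8N)$ to $o_p(N^{-1/2})$.
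\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When data arrive as a stream, an estimator often has to be updated after the earlier observations have been discarded. Renewable estimation, introduced for generalized linear models by \citet{luosong2020}, does this by keeping a quadratic approximation to the past log-likelihood. The approximation is built at earlier estimates, so every estimation error affects all later fits. A convergence proof must show that these errors do not build up.

For a regression function, the approximating space must also grow with the sample. \citet{xueyao2022} studied penalized splines with knots inserted during the stream, and \citet{yang2024} used expansions at earlier fits for generalized additive models. \citet{yi2026} combined renewable estimation with nested spline spaces in generalized nonparametric regression (GNR). They carry the stored quadratic to each larger space by composing it with an $L^2$ projection. Their main result, Theorem~3.1, gives the rate $O_p(N^{-2/5})$ in an energy norm that dominates the $L^2$ norm.

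Their proof, the only one we know, has four stages. It first bounds two martingales that contain the projections, a score and a covariance operator, using Hilbert--Schmidt norms, dyadic blocks and a sum over the startup candidates. It next adapts the offline theory of \citet{huangsu2021} to the startup fit. It then derives curvature and gradient bounds in terms of the accumulated squared error of past fits. Finally, it controls that accumulated error by a first-exit argument with two barriers, followed by a discrete Gronwall inequality.

Three observations make most of this unnecessary. First, the projection attached to observation $i$ changes a function $u$ by at most $C\|u''\|_2/i$ in sup norm. This is small enough to discard on every sample path, however the knots were chosen. Second, the squared norm of the remaining score satisfies a scalar one-step inequality, which gives both its mean and a bound uniform in time. Third, it suffices to know that each earlier fit, made at sample size $n$, has sup-norm error at most $n^{-1/5}$. The Taylor remainder of observation $i$ is then $O(i^{-2/5})$, which is already of the target order. The fit at sample size $t$ has the final rate, up to the size of the score, and its sup-norm error is $O(t^{-11/40})$. Since $11/40>1/5$, the induction closes with nothing to accumulate. The startup fit is the case with no earlier fits.

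We keep from \citet{yi2026} the energy norm, the unrolled criterion of Lemma~\ref{lem:criterion}, and the division of its gradient into score, penalty, bias and Taylor remainder. Induction over batches, with earlier errors entering through their squares, is used for the renewable lasso by \citet{gao2026}. The individual tools are classical. The interpolation identity is due to \citet{holladay1957}. Discrete and continuous norms are compared through the empirical distribution function, as in \citet{cox1984}. The supermartingale is of the type used by \citet{chow1960} and \citet{robbinssiegmund1971}, and the localization by convexity follows \citet{vandegeer2002}.

Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. Appendices~\ref{app:theorem} and~\ref{app:corollary} contain the proofs.

\section{Problem Setup and Methodology}
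\label{sec:method}

\subsection{GNR Model and Penalized Splines}

We observe $(X_i,Y_i)_{i=1}^N$ with $X_i\in[0,1]$. Given $X_i=x$, the response has density
\[
\exp\left\{\frac{yg_0(x)-b\{g_0(x)\}}{a_0}+c(y,a_0)\right\},
\]
where $a_0>0$ is known and $g_0$ is to be estimated. The residuals $\xi_i=Y_i-b'\{g_0(X_i)\}$ satisfy
\begin{equation}\label{eq:residuals}
\E(\xi_i\mid X_i)=0,\qquad \E(\xi_i^2\mid X_i)=a_0b''\{g_0(X_i)\}.
\end{equation}
On $\mathcal H=H^2[0,1]$ the penalty is $J(u)=J(u,u)$, where
\[
J(u,v)=\int_0^1u''v''\,dx+\epsilon\int_0^1uv\,dx,\qquad \epsilon=10^{-8}.
\]

\subsection{Dynamic Bases and Subbatches}

Cut points $m=N_0<N_1<\cdots$, the last of which is $N$, divide the indices into a startup batch $\mathcal D_0=\{1,\ldots,m\}$ and subbatches $\mathcal D_j=\{N_{j-1}+1,\ldots,N_j\}$. Subbatch $j$ is processed in the space $\mathcal S_j$ of all $C^2$ cubic splines on some partition of $[0,1]$, and $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$. The rule that places the knots plays no role below.

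Let $\Pi_j$ be the $L^2[0,1]$-orthogonal projection onto $\mathcal S_j$, and let $B_j$ be the B-spline basis of $\mathcal S_j$. Define $A_j$ by $B_{j-1}=A_j^\top B_j$, and put
\[
G_j=\int_0^1B_jB_j^\top\,dx,\qquad R_j=(A_j^\top G_jA_j)^{-1}A_j^\top G_j.
\]
Then $R_jA_j=I$, and $R_j$ is the matrix of $\Pi_{j-1}:\mathcal S_j\to\mathcal S_{j-1}$.

\subsection{Renewable Estimation Algorithm}

Let $U_j$ and $H_j$ be the gradient and negative Hessian of
\[
\ell_j(\beta)=\frac1{a_0}\sum_{i\in\mathcal D_j}\left[Y_iB_j(X_i)^\top\beta-b\{B_j(X_i)^\top\beta\}\right].
\]
The algorithm of \citet{yi2026} stores $(\widehat\beta_j,h_j,M_j)$, which define the quadratic
\[
Q_j(\beta)=h_j^\top(\beta-\widehat\beta_j)-\tfrac12(\beta-\widehat\beta_j)^\top M_j(\beta-\widehat\beta_j).
\]
Given a multiplier $\gamma_j>0$, step $j$ is
\begin{align}
\widehat\beta_j&=\arg\max_\beta\left\{Q_{j-1}(R_j\beta)+\ell_j(\beta)-\tfrac12\gamma_jN_j^{1/5}J(B_j^\top\beta)\right\},\label{eq:update}\\
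h_j&=R_j^\top h_{j-1}+R_j^\top M_{j-1}R_j(A_j\widehat\beta_{j-1}-\widehat\beta_j)+U_j(\widehat\beta_j),\label{eq:h}\\
M_j&=R_j^\top M_{j-1}R_j+H_j(\widehat\beta_j).\label{eq:M}
\end{align}
For $j=0$ the terms with index $j-1$ are omitted, which gives the offline fit to the startup batch. We write $\widehat g_j=B_j^\top\widehat\beta_j$, and $\widehat g_N^{\mathrm{ren}}$ for the last of these fits.

For $u\in\mathcal H$ and $i\in\mathcal D_k$, put
\[
u[i]=(\Pi_ku)(X_i),\qquad z_i=\widehat g_k(X_i).
\]
At a given step $j$, let $\phi_i=b$ if $i\in\mathcal D_j$. If $i$ belongs to an earlier subbatch, let $\phi_i$ be the second-order Taylor polynomial of $b$ at $z_i$.

\begin{lemma}\label{lem:criterion}
Suppose $b''>0$. With $t=N_j$ and $\lambda=a_0\gamma_jt^{1/5}$, the fit $\widehat g_j$ is the unique minimizer over $\mathcal S_j$ of the convex function
\[
F_j(g)=\sum_{i\le t}\left\{\phi_i(g[i])-Y_i\,g[i]\right\}+\frac\lambda2J(g).
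\]
\end{lemma}

\begin{proof}
Identify splines with their coefficients, and let $T_k$ be the second-order Taylor polynomial of $\ell_k$ at $\widehat g_k$. By \eqref{eq:h} and \eqref{eq:M}, the quadratics $Q_k$ and $Q_{k-1}\circ\Pi_{k-1}+T_k$ have the same gradient and Hessian at $\widehat g_k$, so they differ by a constant. Nestedness gives $\Pi_k\Pi_l=\Pi_k$ for $k\le l$. Hence $Q_{j-1}\circ\Pi_{j-1}=\sum_{k<j}T_k\circ\Pi_k$ up to a constant, and the criterion in \eqref{eq:update} is $-F_j/a_0$ plus a constant. Since each $\phi_i$ is convex and $J$ is positive definite, $F_j$ has exactly one minimizer.
\end{proof}

\section{Theoretical Results}
\label{sec:theory}

The energy norm is defined by $\|u\|_\alpha^2=\|u\|_{L^2}^2+\alpha J(u)$, and $\alpha_t=t^{-4/5}$. The data form a triangular array with row size $N$. The constants in the following assumptions do not depend on the row.

\begin{assumption}[Model]\label{ass:model}
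The observations in each row are i.i.d. The target $g_0\in H^2[0,1]$ is fixed, $b\in C^3(\mathbb R)$ with $b''>0$, and the covariate has a density $f_X\ge f_->0$ on $[0,1]$.
\end{assumption}

\begin{assumption}[Spline spaces]\label{ass:mesh}
The startup size $m=m_N\le N$ is deterministic and tends to infinity. For each $j\ge0$, the partition of $\mathcal S_j$ has at least $c_0N_j^{2/3}$ intervals, where $c_0>0$, and its longest interval is at most $\rho$ times as long as its shortest.
\end{assumption}

\begin{assumption}[Smoothing parameters]\label{ass:smoothing}
For each $j\ge0$, $0<\gamma_-\le\gamma_j\le\gamma_+<\infty$.
\end{assumption}

Subject to these conditions, the later cut points, the knots and the multipliers may depend on the whole row in any measurable way.

\begin{remark*}
Assumptions~1--5 of \citet{yi2026} imply ours. Their Assumption~1 contains our Assumption~\ref{ass:model}. Their Assumption~2, applied at $i=N_j$, gives our Assumption~\ref{ass:mesh}. Their multipliers, including the startup multiplier, lie in a fixed finite subset of $(0,\infty)$. Theorem~\ref{thm:main} therefore contains their Theorem~3.1.
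\end{remark*}

\begin{theorem}[Consistency and convergence rate]\label{thm:main}
If Assumptions~\ref{ass:model}--\ref{ass:smoothing} hold, then
\[
\|\widehat g_N^{\mathrm{ren}}-g_0\|_{L^2}\le\|\widehat g_N^{\mathrm{ren}}-g_0\|_{\alpha_N}=O_p(N^{-2/5}).
\]
\end{theorem}

The same estimates sharpen Corollary~3.2 of \citet{yi2026}, where the bound is $O_p\{N^{-1/2}\log^8(e+N)\}$.

\begin{corollary}[Matched offline discrepancy]\label{cor:offline}
Let $\widehat g_N^{\mathrm{off}}$ be the penalized-likelihood fit to all $N$ observations, computed with the last spline space and the last multiplier of the renewable run. If Assumptions~\ref{ass:model}--\ref{ass:smoothing} hold, then
\[
\|\widehat g_N^{\mathrm{ren}}-\widehat g_N^{\mathrm{off}}\|_{\alpha_N}=o_p(N^{-1/2}).
\]
\end{corollary}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:theorem} and Corollary~\ref{cor:offline} in Appendix~\ref{app:corollary}.

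\section{Conclusion and Discussion}
\label{sec:discussion}

The rate of the renewable estimator follows from a deterministic induction on an event that involves only the data. Several conditions of the original theorem are therefore not needed: bounded subbatch sizes, predictable subbatches and spaces, finite candidate sets for tuning, upper bounds on the number of knots and on $f_X$, and $m/N\to0$. The exponential family enters the probabilistic part only through the two moments in \eqref{eq:residuals}.

Like the original proof, ours requires a growing startup and an uncapped dimension. It does not cover an implementation in which either is held fixed. Removing the growing startup would require control of quadratics built at early, inaccurate fits.

\section{Declaration of Generative AI}

The text and proofs of this paper were produced by an AI model.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
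\label{app:theorem}

We bound the spline projections, define one event of high probability, and argue by induction on that event. The letter $C$ denotes constants that depend only on $g_0,b,a_0,f_-,c_0,\rho$ and $\gamma_\pm$. Write $\|\cdot\|_2=\|\cdot\|_{L^2}$ and
\[
\nrm{u}_t^2=t\|u\|_{\alpha_t}^2=t\|u\|_2^2+t^{1/5}J(u).
\]
This norm increases with $t$. The Sobolev inequality $\|v\|_\infty+\|v'\|_\infty\le C(\|v\|_2+\|v''\|_2)$ on $[0,1]$, rescaled to subintervals of length $t^{-1/5}$, gives
\begin{equation}\label{eq:sobolev}
\|u\|_\infty+t^{-1/5}\|u'\|_\infty\le C\left(t^{1/10}\|u\|_2+t^{-3/10}\|u''\|_2\right)\le Ct^{-2/5}\nrm{u}_t.
\end{equation}

\subsection{Spline Approximation and Stochastic Bounds}

Let $I_ju\in\mathcal S_j$ be the natural cubic spline that interpolates $u$ at the knots of $\mathcal S_j$, including $0$ and $1$. The following standard bounds are proved for completeness.

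\begin{lemma}\label{lem:spline}
For $u\in\mathcal H$,
\[
\|(I_ju)''\|_2\le\|u''\|_2,\qquad \|u-I_ju\|_\infty+\|u-\Pi_ju\|_\infty\le CN_j^{-1}\|u''\|_2.
\]
\end{lemma}

\begin{proof}
Put $e=u-I_ju$. The function $(I_ju)''$ is piecewise linear and vanishes at $0$ and $1$, and $e$ vanishes at the knots. Integration by parts thus gives $\int(I_ju)''e''=0$, so $\|(I_ju)''\|_2^2+\|e''\|_2^2=\|u''\|_2^2$.

Let $\delta\le CN_j^{-2/3}$ be the length of the longest knot interval. On each knot interval $T$, Rolle's theorem gives $\sup_T|e|\le\delta^{3/2}\|e''\|_{L^2(T)}$. Hence $\|e\|_\infty\le\delta^{3/2}\|u''\|_2$ and $\|e\|_2\le\delta^2\|u''\|_2$. Every cubic $p$ satisfies $\sup_T|p|\le C|T|^{-1/2}\|p\|_{L^2(T)}$, and $|T|\ge\delta/\rho$. Therefore $\|\Pi_je\|_\infty\le C\delta^{-1/2}\|e\|_2\le C\delta^{3/2}\|u''\|_2$. Finally, $u-\Pi_ju=e-\Pi_je$.
\end{proof}

Since $N_k\ge m\vee i$ for $i\in\mathcal D_k$, the lemma gives, on every sample path,
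\begin{equation}\label{eq:projection}
|u[i]-u(X_i)|\le C(m\vee i)^{-1}\|u''\|_2.
\end{equation}

The random quantities that we need do not involve the algorithm. They are
\[
W_t=\sup_{\nrm{u}_t\le1}\Bigl\{\sum_{i\le t}\xi_iu(X_i)\Bigr\}^2,\qquad
\Delta_t=\sup_x\Bigl|\sum_{i\le t}\{\mathbf 1(X_i\le x)-\Pr(X_i\le x)\}\Bigr|.
\]
Let $\Omega_m$ be the event that, for all $m\le t\le N$,
\begin{equation}\label{eq:event}
W_t\le t^{1/4},\qquad \Delta_t\le t^{11/20},\qquad \sum_{i\le t}\frac{|\xi_i|}{i}\le t^{1/5}.
\end{equation}

\begin{lemma}\label{lem:event}
We have $\E W_t\le Ct^{1/5}$ and $\Pr(\Omega_m^c)\le Cm^{-1/20}$.
\end{lemma}

\begin{proof}
The dual norm of $\nrm{\cdot}_t$ is a Hilbert norm that decreases with $t$. By \eqref{eq:sobolev}, the functional $u\mapsto u(X_t)$ has squared dual norm at most $Ct^{-4/5}$. Let $\mathcal G_t$ be generated by the first $t$ observations. Expanding the squared dual norm $W_t$ and using \eqref{eq:residuals}, we obtain
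\[
\E(W_t\mid\mathcal G_{t-1})\le W_{t-1}+C_1t^{-4/5},\qquad W_0=0,
\]
for a constant $C_1$. Hence $\E W_t\le5C_1t^{1/5}$, and
\[
V_t=t^{-1/4}W_t+C_1\sum_{i>t}i^{-21/20}
\]
is a nonnegative supermartingale. The maximal inequality of \citet{ville1939} states that $\Pr(\max_{m\le t\le N}V_t\ge1)\le\E V_m$, and here $\E V_m\le25C_1m^{-1/20}$. This handles the first bound in \eqref{eq:event}.

The Dvoretzky--Kiefer--Wolfowitz inequality states that $\Pr(\Delta_t>y)\le2\exp(-2y^2/t)$ for $y>0$ \citep{massart1990}. So the second bound fails with probability at most $\sum_{t\ge m}2\exp(-2t^{1/10})$. The third holds whenever $\sum_{i\le N}|\xi_i|i^{-11/10}\le m^{1/10}$. By Markov's inequality, this fails with probability at most $Cm^{-1/10}$.
\end{proof}

\subsection{Curvature and Score Control}

\begin{lemma}\label{lem:control}
For large $m$, the following hold on $\Omega_m$ for all $m\le t\le N$ and $u\in\mathcal H$:
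\[
\nrm{u}_t^2\le C\Bigl\{\sum_{i\le t}u[i]^2+t^{1/5}J(u)\Bigr\},\qquad
\Bigl|\sum_{i\le t}\xi_iu[i]\Bigr|\le C\bigl(W_t^{1/2}+t^{1/10}\bigr)\nrm{u}_t.
\]
\end{lemma}

\begin{proof}
Integration by parts and \eqref{eq:sobolev} give
\[
\Bigl|\sum_{i\le t}u(X_i)^2-t\int_0^1u^2f_X\,dx\Bigr|\le2\Delta_t\|u\|_\infty\|u'\|_\infty\le Ct^{-1/20}\nrm{u}_t^2.
\]
As $f_-\le1$, it follows that $\sum_{i\le t}u(X_i)^2+t^{1/5}J(u)\ge\frac12f_-\nrm{u}_t^2$ for large $m$. By \eqref{eq:projection}, $\sum_{i\le t}u(X_i)^2\le2\sum_{i\le t}u[i]^2+CJ(u)$, which proves the first inequality. For the second, \eqref{eq:projection} and \eqref{eq:event} show that replacing $u[i]$ by $u(X_i)$ changes the sum by at most $Ct^{1/5}\|u''\|_2\le Ct^{1/10}\nrm{u}_t$.
\end{proof}

\subsection{Induction and Completion}

\begin{proposition}\label{prop:induction}
For large $m$, the following hold on $\Omega_m$ for every $j\ge0$, with $t=N_j$:
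\begin{equation}\label{eq:claim}
\nrm{\widehat g_j-g_0}_t\le C\bigl(W_t^{1/2}+t^{1/10}\bigr),\qquad
\|\widehat g_j-g_0\|_\infty\le Ct^{-11/40}\le t^{-1/5}.
\end{equation}
\end{proposition}

\begin{proof}
We assume only that
\begin{equation}\label{eq:hypothesis}
\|\widehat g_k-g_0\|_\infty\le N_k^{-1/5}\qquad\text{for all }k<j,
\end{equation}
which is vacuous for $j=0$. This hypothesis contains no constant, so neither the constants below nor the required size of $m$ depend on $j$. All sums run over $i\le t$.

Put $s=I_jg_0$. Lemma~\ref{lem:spline} and \eqref{eq:projection} give
\begin{equation}\label{eq:comparator}
J(s)\le C,\qquad \nrm{s-g_0}_t\le Ct^{1/10},\qquad |s[i]-g_0(X_i)|\le C(m\vee i)^{-1}\le1.
\end{equation}
Let $d=\theta(\widehat g_j-s)$, where $\theta=1/\max(1,\|\widehat g_j-s\|_\infty)$. Then $\|d\|_\infty\le1$, with equality if $\theta<1$. By Lemma~\ref{lem:criterion}, the convex function $x\mapsto F_j\{s+x(\widehat g_j-s)\}$ is minimized at $x=1$. Its derivative at $x=\theta$ is therefore nonpositive, that is,
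\begin{equation}\label{eq:basic}
\sum\bigl\{\phi_i'(s[i]+d[i])-Y_i\bigr\}d[i]+\lambda J(s+d,d)\le0.
\end{equation}
By the mean value theorem,
\[
\phi_i'(s[i]+d[i])-Y_i=w_id[i]+r_i-\xi_i,\qquad r_i=\phi_i'(s[i])-b'\{g_0(X_i)\},
\]
where $w_i$ is a value of $\phi_i''$ between $s[i]$ and $s[i]+d[i]$.

Let $w>0$ be the minimum of $b''(z)$ over $|z|\le\|g_0\|_\infty+2$. If $i\in\mathcal D_j$, then $\phi_i=b$ and $|d[i]|=|d(X_i)|\le1$, so \eqref{eq:comparator} gives $w_i\ge w$ and $|r_i|\le C/i$. If $i\in\mathcal D_k$ with $k<j$, then $\phi_i'(z)=b'(z_i)+b''(z_i)(z-z_i)$. In this case \eqref{eq:hypothesis} gives $w_i=b''(z_i)\ge w$ and, by Taylor's theorem,
\[
|r_i|\le C|s[i]-g_0(X_i)|+C|z_i-g_0(X_i)|^2\le Ci^{-2/5}.
\]
Thus $w_i\ge w$ for all $i$, and $\sum r_i^2\le Ct^{1/5}$.

Multiply \eqref{eq:basic} by $2$, and use $-2r_id[i]\le wd[i]^2+r_i^2/w$ and $-2J(s,d)\le J(s)+J(d)$. This yields
\[
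w\sum d[i]^2+\lambda J(d)\le2\sum\xi_id[i]+\frac1w\sum r_i^2+\lambda J(s)\le2\sum\xi_id[i]+Ct^{1/5}.
\]
Since $\lambda\ge a_0\gamma_-t^{1/5}$, Lemma~\ref{lem:control} gives $\nrm{d}_t^2\le C(W_t^{1/2}+t^{1/10})\nrm{d}_t+Ct^{1/5}$. Hence
\[
\nrm{d}_t\le C\bigl(W_t^{1/2}+t^{1/10}\bigr)\le Ct^{1/8}.
\]
By \eqref{eq:sobolev}, $\|d\|_\infty\le Ct^{-11/40}<1$ for large $m$. So $\theta=1$ and $d=\widehat g_j-s$. Adding $s-g_0$ and using \eqref{eq:comparator} gives the first bound in \eqref{eq:claim}. The second follows from the first by \eqref{eq:sobolev}, and it extends \eqref{eq:hypothesis} to $k=j$.
\end{proof}

Apply the proposition at $t=N$. For large $N$, Lemma~\ref{lem:event} gives
\[
\E\left\{\|\widehat g_N^{\mathrm{ren}}-g_0\|_{\alpha_N}^2\mathbf 1_{\Omega_m}\right\}\le\frac CN\left(\E W_N+N^{1/5}\right)\le CN^{-4/5}.
\]
Since $\Pr(\Omega_m)\to1$, Markov's inequality proves Theorem~\ref{thm:main}.\qed

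\section{Proof of Corollary~\ref{cor:offline}}
\label{app:corollary}

Work on $\Omega_m$ with $m$ large. Let $j$ be the last step, and put $g=\widehat g_N^{\mathrm{off}}$ and $d=\widehat g_j-g$. The function $g$ is the startup fit of a run with startup size $N$, space $\mathcal S_j$ and multiplier $\gamma_j$. Since $\Omega_m\subseteq\Omega_N$, Proposition~\ref{prop:induction} applies to that run too. It gives $\|g-g_0\|_\infty\le CN^{-11/40}$ and, with Lemma~\ref{lem:event}, $\|g''\|_2=O_p(1)$.

Subtracting the first-order conditions for $\widehat g_j$ and $g$ in the direction $d$, we obtain
\begin{equation}\label{eq:difference}
\sum w_id[i]^2+\lambda J(d)=-\sum r_id[i]+\sum\bigl(Y_i-b'\{g(X_i)\}\bigr)\bigl\{d[i]-d(X_i)\bigr\}.
\end{equation}
Here the sums run over $i\le N$, $r_i=\phi_i'(g[i])-b'\{g(X_i)\}$, and $w_i$ is a value of $\phi_i''$ between $g[i]$ and $\widehat g_j[i]$. As before, $w_i\ge w$.

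We have $r_i=0$ for $i\in\mathcal D_j$. For earlier $i$, Taylor's theorem, \eqref{eq:projection} and \eqref{eq:claim} give
\[
|r_i|\le C|g[i]-g(X_i)|+C|z_i-g(X_i)|^2\le C(1+\|g''\|_2)(m\vee i)^{-11/20}.
\]
Hence $\sum r_i^2=O_p(m^{-1/10})$. By \eqref{eq:projection}, the last sum in \eqref{eq:difference} is at most
\[
C\|d''\|_2\sum\frac{1+|\xi_i|}{i}=O_p(N^{-1/10}\log N)\,\nrm{d}_N.
\]
Using $-2r_id[i]\le wd[i]^2+r_i^2/w$ and Lemma~\ref{lem:control}, we conclude that $\nrm{d}_N^2\le o_p(1)+o_p(1)\nrm{d}_N$. Therefore $\|d\|_{\alpha_N}=N^{-1/2}\nrm{d}_N=o_p(N^{-1/2})$.\qed

\end{document}
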